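# Clustering Matrix- and Tensor-valued Time Series under Weakly Dependent Noise: A Staircase Rate and a Matching Low-degree Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how weak cluster-specific factors can be while the clusters of a matrix- or tensor-valued time series remain recoverable in polynomial time. The data are $T$ tensors of fixed order $d\ge2$, all dimensions are of order $p$, and $T$ is at most polynomial in $p$. Mode $l$ has about $m_l=p^{\delta_l}$ clusters of comparable size. The noise is a linear process with four moments whose unknown covariance has bounded spectral norm. Put
$$\rho^*=\min_{\emptyset\ne S\subseteq\{1,\dots,d\}}\Big\{\prod_{l\in S}\frac{m_l}{p}+\Big(\frac{\prod_{l\in S}m_l}{Tp^d}\Big)^{1/2}\Big\}.$$
A polynomial-time estimator recovers the common component with squared error $O_p(\rho^*\log p)$ per entry. If the loadings are evenly spread and well connected within clusters, it clusters consistently once the per-entry strength of the cluster-specific factors dominates $\rho^*\log p$, even with $o(\min_l m_l)$ arbitrary global factors per mode. Conversely, at strength $p^{-\epsilon}\rho^*$ there is Gaussian noise with covariance $I+o(1)$ under which every polynomial of degree up to a small power of $p$ is asymptotically uncorrelated with the memberships. As a function of $T$, the rate $\rho^*$ is a staircase. It can exceed, by a power of $p$, both what exhaustive search needs and what polynomial time needs under independent noise.

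## 1 Introduction

Large economic panels are often indexed in several ways, for instance by country, industry and indicator, and each index may have its own latent groups. He, Ma, Wang and Wang (2025) model the two-way case by global factors, weak factors specific to each pair of a row cluster and a column cluster, and idiosyncratic noise. They propose a biclustering method and leave tensor-valued series open.

In their model the numbers of clusters diverge polynomially. As in Chamberlain and Rothschild (1983), the noise may have any cross-sectional covariance of bounded spectral norm. Such dependence is usually treated as a technical nuisance. We show that, with many clusters, it can erase every correlation that involves only a few modes. A method must then examine more modes jointly, which costs more data. We determine the resulting trade-off.

### 1.1 Closely Related Work

Matrix and tensor factor models were developed by Wang, Liu and Chen (2019), Yu et al. (2022) and Chen, Yang and Zhang (2022). Zhang et al. (2024) cluster vector series through cluster-specific factors. He et al. (2025) extend that approach to matrices. They take the per-entry variance of the cluster-specific component to be of order one, and their consistency theorem for its loadings requires $T\gg(m_1m_2)^2$. Chen et al. (2026) obtain exact recovery in a different matrix model, with finitely many factors and groups that share loadings.

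Computational limits under independent noise are known for tensor SVD (Zhang and Xia, 2018), tensor block models (Han et al., 2022), and biclustering with many clusters (Luo and Gao, 2024; Even, Giraud and Verzelen, 2025). Closest in spirit is d'Orsi et al. (2020), who show that adversarial perturbations raise the low-degree threshold of sparse PCA, and that algorithms based on certificates resist them.

Our converse is in the low-degree framework for estimation of Schramm and Wein (2022). Such bounds are standard evidence of hardness. They do not prove hardness for all polynomial-time algorithms, and the general conjecture to that effect has counterexamples (Mao, 2026).

We borrow the following tools:

- the Fantope relaxation (Vu et al., 2013) and the rearrangement of Van Loan and Pitsianis (1993);
- the Cauchy–Schwarz device for odd tensor orders (Hopkins, Shi and Steurer, 2015);
- iteration with approximate projections (Hegde, Indyk and Schmidt, 2015);
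- the transfer of Gaussian certificates by Talagrand's comparison (Diakonikolas et al., 2025);
- iterated matrix Khintchine inequalities (Bandeira et al., 2025).

### 1.2 Contributions

Throughout, the dimensions are comparable, and so are the cluster sizes within a mode.

Firstly, we attain the rate $\rho^*\log p$ in polynomial time for every order $d$. The noise class contains that of He et al. (2025), and the global factors need no separation in strength. For matrices with about $m$ clusters of size $s$ in each direction, $\rho^*$ corresponds to a factor variance of order $1+s/\sqrt T$. He et al. (2025) take variance $s^2$ and $T\gg m^4$.

Secondly, we prove a low-degree lower bound with the same exponent. It covers all functions of the memberships, estimation of the common component, and detection.

Thirdly, we show that weak dependence has a computational cost, in the low-degree sense, that is not explained by loss of identifiability. We know of no earlier matching bounds for diverging factor numbers under this noise class.

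### 1.3 Organizations and Notations

Section 2 gives the model and algorithms, Section 3 the theorems, and Section 4 examples. Section 5 concludes. All proofs are in the Supplementary Material below.

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For numbers $x_l$ and $S\subseteq[d]$, put $x_S=\prod_{l\in S}x_l$. For an array $\mathcal Y$, the matrix $Y_{(S)}$ has the modes in $S$ as rows and all other indices, including time, as columns. We write $Y_{(l)}$ when $S=\{l\}$. Limits are as $p\to\infty$. Constants may depend on $d$, the $\delta_l$, and a fixed integer $\kappa\ge4$.

## 2 Model Setup and Methodology

For $t=1,\dots,T$ we observe tensors in $\mathbb R^{p_1\times\dots\times p_d}$,
$$\mathcal X_t=\underbrace{\mathcal G_t\times_1R_1\cdots\times_dR_d+\mathcal F_t\times_1\Gamma_1\cdots\times_d\Gamma_d}_{\mathcal L_t}+\mathcal E_t.\tag{2.1}$$
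The global loading matrices $R_l\in\mathbb R^{p_l\times k_0}$ are arbitrary. Each $\Gamma_l\in\mathbb R^{p_l\times k_l}$ has orthonormal columns and is block diagonal after an unknown row permutation. Its $m_l^0$ blocks are the clusters of mode $l$. For $d=2$ this is the model of He et al. (2025). Stacking over time gives $\mathcal X=\mathcal L+\mathcal E$.

Fix $\delta_l\in(0,1)$ and put $m_l=\lceil p^{\delta_l}\rceil$, $s_l=p/m_l$ and $N=Tp^d$. Then
$$\rho^*=\min_{S\neq\emptyset}\rho_S,\qquad \rho_S=\frac1{s_S}+\sqrt{\frac{m_S}{N}}.\tag{2.2}$$

**Assumption 1.** We have $p/\kappa\le p_l\le p$, $1\le T\le p^\kappa$ and $k_0\le\min_lm_l$. Each cluster of mode $l$ has size in $[s_l/\kappa,\kappa s_l]$ and carries between $1$ and $\kappa$ columns of $\Gamma_l$.

It follows that $L_{(l)}$ has rank at most $K_l:=(\kappa^2+1)m_l$.

**Assumption 2.** The projection $P_l=\Gamma_l\Gamma_l^\top$ has diagonal entries in $[1/(\kappa s_l),\kappa/s_l]$. For each cluster $C$ and each $U\subset C$,
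$$\sum_{i\in U,\ j\in C\setminus U}P_l(i,j)^2\ge\frac{|U|\,|C\setminus U|}{(\kappa s_l)^2}.$$

The inequality quantifies the requirement of He et al. (2025) that a cluster cannot be split. It is automatic for a cluster with one loading column.

The algorithms use $\kappa$, the orders $m_l$, and a lower bound $\rho$ on the factor strength. They do not use the actual numbers of factors or clusters.

### 2.1 Estimation for the common component

Pad the data with zeros so that every dimension is $p$. Let $S$ minimise (2.2), and put $h=|S|$ and $r_l=2K_l$. We relax the set of products $\bigotimes_{l\in S}\Pi_l$ of orthogonal projections with $\operatorname{rank}\Pi_l\le r_l$.

Split $S=S_0\cup S_1\cup S_2$ with $|S_1|=|S_2|=\lfloor h/2\rfloor$. Write a row index of $X_{(S)}$ accordingly as $(a,b,c)$. Let $\mathcal K_S$ consist of the symmetric $p^h\times p^h$ matrices $Z$ with
$$0\preceq Z\preceq I,\qquad\operatorname{tr}Z\le r_S,$$
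subject to one further requirement when $h\ge2$.

*Even $h$.* Put $\mathcal R(Z)(b_1b_2;c_1c_2)=Z(b_1c_1;b_2c_2)$. We require $\|\mathcal R(Z)\|_*\le\sqrt{r_S}$.

*Odd $h\ge3$.* Put $\tilde Z(aa';b_1b_2c_1c_2)=Z(ab_1c_1;a'b_2c_2)$. We require matrices $U$ and $\Omega$ such that
$$\begin{pmatrix}U&\tilde Z\\ \tilde Z^\top&\Omega\end{pmatrix}\succeq0,\quad \operatorname{tr}U\le r_{S_0},\quad \max\{\operatorname{tr}\Omega,\|\Omega^\sharp\|_*,\|\Omega^{13}\|_*,\|\Omega^{24}\|_*\}\le r_{S_1}r_{S_2}.\tag{2.3}$$
Here $\Omega^\sharp(b_1b_3b_2b_4;c_1c_3c_2c_4)=\Omega(b_1b_2c_1c_2;b_3b_4c_3c_4)$. The matrix $\Omega^{13}$ is obtained from $\Omega^\sharp$ by setting $b_1=b_3$ and $c_1=c_3$ and summing over these indices. The matrix $\Omega^{24}$ is defined likewise.

Every product projection $Z=A\otimes B\otimes C$ of the stated ranks is feasible. In the even case, $\mathcal R(Z)=\operatorname{vec}(B)\operatorname{vec}(C)^\top$. In the odd case, $\tilde Z=uv^\top$ with $u=\operatorname{vec}A$ and $v=\operatorname{vec}B\otimes\operatorname{vec}C$. Taking $U=uu^\top$ and $\Omega=vv^\top$, the four quantities in (2.3) equal $\|v\|^2,\|v\|^2,\|v\|,\|v\|$.

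Define the seminorm
$$|\mathcal Y|_S=\max_{Z\in\mathcal K_S}\|Z^{1/2}Y_{(S)}\|_F.$$
Its square is the value of a semidefinite program of polynomial size. Let $\mathcal H(\mathcal Y)$ project each mode $l$ of $\mathcal Y$ onto the leading $K_l$ left singular vectors of $Y_{(l)}$.

**Algorithm 1 (common component).**

1. Set $\hat{\mathcal L}=\mathcal H(\mathcal X)$.
2. Put $\mathcal Y=\mathcal X-\hat{\mathcal L}$. Find $\hat Z\in\mathcal K_S$ with $\|\hat Z^{1/2}Y_{(S)}\|_F\ge(1-\epsilon_0)|\mathcal Y|_S$, where $\epsilon_0=1/(128d)$.
3. Replace $\hat{\mathcal L}$ by $\mathcal H(\hat{\mathcal L}+\hat Z\mathcal Y)$, where $\hat Z$ acts on the modes in $S$.
4. Perform steps 2–3 a total of $\lceil\log_2N\rceil$ times, then remove the padding.

### 2.2 Estimation for the cluster-specific loadings and memberships

Choose an integer $j_*$ with $(1-1/(8\kappa^8))^{j_*-1}\le1/(2\kappa^4)$, and put $c_*=1/(4\kappa^{j_*+3})$.

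**Algorithm 2 (clusters of mode $l$).**

1. Let $\hat P_l$ project onto the left singular vectors of $\hat L_{(l)}$ whose squared singular values are at least $\rho N/(4m_l)$.
2. Obtain $\tilde P$ by zeroing row and column $i$ whenever $\hat P_l(i,i)>4\kappa/s_l$. Put $\hat W_{ij}=s_l\tilde P_{ij}^2$.
3. Join $i\ne j$ if $(\hat W^{j_*})_{ij}\ge c_*/s_l$.
4. Output a partition whose number of pairwise disagreements with this graph is at most four times the minimum. Let $\hat m_l$ count its parts of size at least $s_l/(2\kappa)$.

Step 4 takes polynomial time (Charikar, Guruswami and Wirth, 2005).

## 3 Asymptotic Properties

**Assumption 3.** The vector $e=\operatorname{vec}\mathcal E$ satisfies one of the following.

(a) $e=\sum_i\eta_i\alpha_i$, where the $\alpha_i$ are deterministic with $\sum_i\alpha_i\alpha_i^\top\preceq\kappa I$. The $\eta_i$ are independent with mean $0$, variance $1$ and $\mathbb E\eta_i^4\le\kappa$.

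(b) $\mathbb E\exp\langle v,e\rangle\le\exp(\kappa\|v\|^2/2)$ for all $v$.

Case (a) contains Assumption 5 of He et al. (2025). Neither case requires the noise to be independent of the factors.

**Assumption 4 (for mode $l$).** With probability tending to one, all but $\nu_l$ of the $k_l$ eigenvalues of $F_{(l)}F_{(l)}^\top$ are at least $\rho N/m_l$.

Thus $\rho$ measures signal variance per entry. For example, let the factors be independent $N(0,\theta)$, with $T\prod_{l'\ne l}k_{l'}\ge2k_l$. Then the assumption holds with $\nu_l=0$ and $\rho\asymp\theta/s_{[d]}$.

**Theorem 3.1.** Under Assumptions 1 and 3, Algorithm 1 satisfies
$$\mathbb E\|\hat{\mathcal L}-\mathcal L\|_F\lesssim(N\rho^*\log p)^{1/2}.$$

The only property of $\mathcal L$ used is $\operatorname{rank}L_{(l)}\le K_l$. The theorem therefore covers all Tucker factor models with these dimensions and factor numbers.

Let $\hat\tau_l$ be the number of misclustered units under the best partial one-to-one matching of estimated and true clusters.

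**Theorem 3.2.** Under Assumptions 1–4,
$$\frac{\|\hat P_l-P_l\|_F^2}{m_l}+\frac{\hat\tau_l}{p}+\frac{|\hat m_l-m_l^0|}{m_l}=O_p\Big(\frac{\rho^*\log p}{\rho}+\frac{k_0+\nu_l}{m_l}\Big).$$

Clustering is thus consistent when $\rho\gg\rho^*\log p$ and $k_0+\nu_l=o(m_l)$.

For the converse, take $p_l=p$ and no global factors. Draw independent uniform labels $z_{l,i}\in[m_l]$, conditioned on all cluster sizes lying in $[s_l/2,2s_l]$. Define
$$A_l(i,j)=\begin{cases}1,&z_{l,i}=z_{l,j},\\-1/(m_l-1),&\text{otherwise},\end{cases}\qquad B_l=A_l-I.$$
Let $B_S$ be the Kronecker product with $B_l$ in the positions $l\in S$ and $I$ elsewhere, so that $\bigotimes_lA_l=\sum_{S\subseteq[d]}B_S$. Put
$$\mathcal M=\{S\subseteq[d]:1/s_S\ge\sqrt{m_S/N}\},$$
which contains $\emptyset$. Given $z$, draw the following independently of each other and over $t$:
$$\operatorname{vec}\mathcal L_t\sim N\Big(0,\mu\bigotimes_lA_l\Big),\qquad\operatorname{vec}\mathcal E_t\sim N(0,\Sigma_z),\quad\Sigma_z=I-\mu\sum_{S\in\mathcal M}B_S.\tag{3.1}$$
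The noise cancels the terms of the signal covariance indexed by $\mathcal M$. Write $\mathbb E_1$ for expectation under this law, and $\mathbb E_0$ for data with independent $N(0,1)$ entries.

**Theorem 3.3.** Fix $\epsilon>0$. Let $\mu=p^{-\epsilon}\rho^*$ and $D=\lfloor p^{\epsilon/(d+2)}\rfloor$.

(i) For large $p$ and every $z$, Assumptions 1–3 hold and $\|\Sigma_z-I\|\lesssim p^{-\epsilon}$. Assumption 4 holds with $\rho\asymp\mu/\log^2p$ and $\nu_l=o(m_l)$ for every mode satisfying
$$m_l\le T\prod_{l'\ne l}m_{l'}.\tag{3.2}$$

Moreover, uniformly over polynomials $f$ of degree at most $D$ in the entries of $\mathcal X$:

(ii) $\operatorname{Corr}_1(f(\mathcal X),x(z))\to0$, uniformly over real functions $x$ of the labels;

(iii) for array-valued $f$, $\mathbb E_1\|f(\mathcal X)-\mathcal L\|_F^2\ge(1-o(1))\,p^{-\epsilon}N\rho^*$;

(iv) $|\mathbb E_1f-\mathbb E_0f|=o(\sqrt{\operatorname{Var}_0f})$.

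Parts (ii) and (iii) match Theorems 3.2 and 3.1 in the exponent. Condition (3.2) holds when the $\delta_l$ are equal. By a rank count, it is also necessary up to a constant for Assumption 4 with $\nu_l=o(m_l)$.

*Remark 3.1.* Serial dependence of the factors does not remove the obstruction. Apply one stationary AR(1) filter, with a fixed coefficient, to the data in (3.1). This linear map has bounded condition number and preserves degrees, so Assumptions 1–4 and part (ii) persist.

**Proposition 3.4.** Generate $z$ and $\mathcal L$ as in (3.1), for any $\mu>0$, and fix $\epsilon>0$.

(i) If $\mu\le4^{-d}/s_{[d]}$, some Gaussian noise satisfying Assumption 3 makes $\mathcal X$ independent of $z$.

(ii) Suppose the noise is centred Gaussian with covariance at most $2I$, (3.2) holds, and $\mu\ge p^\epsilon(1/s_{[d]}+p/N)$. Then exhaustive least squares followed by Algorithm 2 gives $\hat\tau_l/p\to0$ in probability.

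(iii) If the noise is independent $N(0,1)$ and $\mu\ge p^\epsilon\sqrt{p/N}$, thresholding inner products of slices recovers all clusters exactly with probability tending to one.

## 4 Illustrative Examples

Let all $m_l$ equal $m$. Then
$$\rho^*=\min_{1\le h\le d}\{(m/p)^h+(m^h/N)^{1/2}\}.$$
The table lists exponents $\beta$ of the strength $p^{-\beta}$, so a larger entry means a weaker signal. The last two columns are the sufficient conditions of Proposition 3.4.

| $d$ | $m$ | $T$ | $h=1$ only | $\rho^*$ (best $h$) | Exhaustive search | Independent noise |
|---|---|---|---|---|---|---|
| 2 | $p^{2/3}$ | $p^{1/3}$ | 1/3 | **1/2** (2) | 2/3 | 2/3 |
| 3 | $p^{1/2}$ | $1$ | 1/2 | **1** (2) | 3/2 | 1 |
| 3 | $p^{1/2}$ | $p^{1/2}$ | 1/2 | **1** (2 or 3) | 3/2 | 5/4 |
| 3 | $p^{1/2}$ | $p$ | 1/2 | **5/4** (3) | 3/2 | 3/2 |
| 4 | $p^{1/2}$ | $1$ | 1/2 | **5/4** (3) | 2 | 3/2 |

The first row shows that the gap already occurs for matrices. The next two show a plateau: $\sqrt p$ observations give the same exponent as one. In the last row, the optimum uses exactly three of the four modes.

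## 5 Conclusion

With many clusters and weakly dependent noise, the attainable rate is set by the choice of modes to examine jointly. Each extra mode reduces the bias from the unknown covariance and increases the sampling error of the relaxation. Low-degree polynomials cannot improve on the best choice by any power of $p$.

We have not proved hardness for all polynomial-time algorithms, treated very unequal dimensions, or obtained exact recovery at this rate. The semidefinite programs are also large, and a fast implementation remains open.

## Supplementary Material

We use five standard facts.

**(F1)** For $d_1\times d_2$ matrices $C_\alpha$ and independent standard normals $g_\alpha$,
$$\mathbb E\Big\|\sum g_\alpha C_\alpha\Big\|\le\sqrt{2\log(d_1+d_2)}\,\max\Big\{\Big\|\sum C_\alpha C_\alpha^\top\Big\|,\Big\|\sum C_\alpha^\top C_\alpha\Big\|\Big\}^{1/2}$$
(Tropp, 2015, Theorem 4.1.1).

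**(F2)** Under Assumption 3(b), every seminorm satisfies $\mathbb E|e|\lesssim\mathbb E|g|$, where $g$ is standard Gaussian. This is Talagrand's comparison (Vershynin, 2018, Section 8.6).

**(F3)** For a bilinear map $\beta$, a seminorm, and independent copies $G,G'$ of a centred Gaussian vector,
$$\mathbb E|\beta(G,G)-\mathbb E\beta(G,G)|\le2\,\mathbb E|\beta(G,G')|.$$
To see this, replace the mean by $\beta(G',G')$ using Jensen's inequality, and change variables to $(G\pm G')/\sqrt2$.

**(F4)** A weighted graph of conductance $\phi$ has second normalised adjacency eigenvalue at most $1-\phi^2/2$ (Cheeger's inequality).

**(F5)** An $a\times b$ standard Gaussian matrix with $a\le b$ has smallest singular value at least $\sqrt b-\sqrt a-x$ with probability at least $1-e^{-x^2/2}$.

### A The seminorm of the noise

Index the $N$ coordinates by $(t,a,b,c)\in[M]\times[n_0]\times[n]\times[n]$. In this section $t$ runs over the $M=N/p^h$ columns of $X_{(S)}$, while $n_0=p^{|S_0|}$ and $n=p^{\lfloor h/2\rfloor}$. Thus $N=Mn_0n^2$.

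Let $G\sim N(0,I+\Xi)$, and write $G_{ta}$ for its $n\times n$ slices. Let $\Lambda$ be the largest Frobenius norm among the 16 partial traces of $\Xi$ over subsets of $\{t,a,b,c\}$, including $\Xi$ itself. Put $\Theta=\sqrt N+\Lambda$.

**Lemma A.1.** Let $G^1,\dots,G^4$ be independent copies of $G$. Let $\Psi_{tu}$ be fixed $n^2\times n^2$ matrices with $\sum_{t,u}\|\Psi_{tu}\|_F^2\le\Theta^2$. Then
$$\mathbb E\Big\|\sum_{t,a}G^1_{ta}\otimes G^2_{ta}\Big\|\lesssim\Theta\log p,\tag{A.1}$$
$$\mathbb E\Big\|\sum_{t,u,a}\Psi_{tu}\otimes G^1_{ta}\otimes G^2_{ua}\Big\|\lesssim\Theta^2\log p,\tag{A.2}$$
$$\mathbb E\Big\|\sum_{t,u,a,a'}G^1_{ta}\otimes G^2_{ua}\otimes G^3_{ta'}\otimes G^4_{ua'}\Big\|\lesssim\Theta^2\log^2p.\tag{A.3}$$

*Proof.* Regard the $q\in\{2,4\}$ Gaussian factors as vertices and the summation indices as edges. Vertex $j$ meets a pair $e_j$ of edges, of sizes $M$ and $n_0$. Write $G^j=\sum_\alpha g^j_\alpha v_\alpha$, where the $v_\alpha$ are the columns of $(I+\Xi)^{1/2}$.

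The two quantities in (F1), after taking square roots, are the norms of the $C_\alpha$ placed side by side and stacked. We may therefore apply (F1) once per vertex. This bounds the expectation by
$$C(\log p)^{q/2}\sum_{Q\subseteq[q]}\|F_Q\|.$$
Here $F_Q$ is the coefficient array, with $\alpha_j$ appended to the row index for $j\in Q$ and to the column index otherwise.

Let $x$ denote the edges leaving $Q$ and $y$ the edges inside $Q$. Define
$$\Phi_Q(\alpha_Qb_Q;\,x\,c_Q)=\sum_y\prod_{j\in Q}v_{\alpha_j}(e_j,b_j,c_j).$$
Define $\Phi'_Q$ by exchanging the roles of $b$ and $c$. In (A.1) and (A.3), up to the ordering of indices,
$$F_Q=(\Phi_Q\otimes I)(\Phi'_{Q^c}\otimes I)^\top.$$
In (A.2) there is also a middle factor $\tilde\Psi\otimes I$. The matrix $\tilde\Psi$ is a reshaping of the array $\Psi$, so $\|\tilde\Psi\|\le\Theta$. By symmetry, it now suffices to prove $\|\Phi_Q\|^2\le\Theta^{|Q|}$.

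We have
$$\Phi_Q^\top\Phi_Q(x\,c_Q;x'c'_Q)=\sum_{y,y'}\prod_{j\in Q}(nI+\operatorname{tr}_b\Xi)(e_jc_j;e'_jc'_j).$$
Expand the product, choosing $nI$ on a subset $Q_0$ and $\operatorname{tr}_b\Xi$ on $Q_1=Q\setminus Q_0$.

- Each edge inside $Q_0$ contributes its size. With the powers of $n$, these give at most $(n\sqrt{Mn_0})^{|Q_0|}=N^{|Q_0|/2}$.
- Free indices at vertices of $Q_0$ contribute an identity matrix.
- Each edge between $Q_0$ and $Q_1$ takes a further partial trace of $\Xi$.

What remains is a contraction of $|Q_1|$ partial traces of $\Xi$, along indices each shared by two different factors. By repeated Cauchy–Schwarz, its Frobenius norm is at most $\Lambda^{|Q_1|}$. Summing over $Q_0$ gives $(\sqrt N+\Lambda)^{|Q|}$. ∎

**Lemma A.2.** If $h\ge2$, then $\mathbb E|G|_S^2\lesssim r_SM+\sqrt{r_S}\,\Theta\log p$. If $h=1$, then $(\mathbb E|G|_S)^2\lesssim r_S(M+\Lambda)\log p$.

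*Proof.* For $h=1$, use $|G|_S\le\sqrt{r_S}\|G_{(S)}\|$, (F1) and $M\ge p$.

Let $h\ge2$. We have $\mathbb EG_{(S)}G_{(S)}^\top=MI+\operatorname{tr}_t\Xi$, and $\|Z\|_F^2\le r_S$ on $\mathcal K_S$. By (F3),
$$\mathbb E|G|_S^2\le r_SM+\sqrt{r_S}\Lambda+2\,\mathbb E\Upsilon,\qquad\Upsilon=\max_{Z\in\mathcal K_S}|\langle Z,G_{(S)}G_{(S)}'^\top\rangle|.$$
For even $h$ the inner product is $\langle\mathcal R(Z),\sum_tG_t\otimes G'_t\rangle$, and (A.1) finishes the proof.

For odd $h$ it is $\langle\tilde Z,W\rangle$, where
$$W(aa';b_1b_2c_1c_2)=\sum_tG_{ta}(b_1,c_1)G'_{ta'}(b_2,c_2).$$
By (2.3), $x^2\operatorname{tr}U+2x\langle\tilde Z,W\rangle+\langle\Omega,W^\top W\rangle\ge0$ for all real $x$. Hence
$$\langle\tilde Z,W\rangle^2\le r_{S_0}\langle\Omega,W^\top W\rangle.$$

Put $H_{tu}=\sum_aG_{ta}\otimes G_{ua}$, and define $H'_{tu}$ from $G'$. Then $(W^\top W)^\sharp=\sum_{t,u}H_{tu}\otimes H'_{tu}$. With $J=\operatorname{vec}(I)\operatorname{vec}(I)^\top$, write $H_{tu}=p\mathbf 1_{t=u}J+\bar H_{tu}$. Expanding gives
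$$\langle\Omega,W^\top W\rangle=Mp^2\operatorname{tr}\Omega+p\Big\langle\Omega^{13},\sum_t\bar H'_{tt}\Big\rangle+p\Big\langle\Omega^{24},\sum_t\bar H_{tt}\Big\rangle+\Big\langle\Omega^\sharp,\sum_{t,u}\bar H_{tu}\otimes\bar H'_{tu}\Big\rangle.$$

The means $\Psi_{tu}=\mathbb E\bar H_{tu}$ form a reshaping of $\operatorname{tr}_a\Xi$. Therefore
$$\Big\|\sum_t\Psi_{tt}\Big\|\le\Lambda,\qquad\Big\|\sum_{t,u}\Psi_{tu}\otimes\Psi_{tu}\Big\|\le\sum_{t,u}\|\Psi_{tu}\|_F^2\le\Lambda^2.$$
Split $\bar H$ and $\bar H'$ into means and centred parts, and apply (F3) to each centred part. Lemma A.1 gives
$$\mathbb E\Big\|\sum_t\bar H_{tt}\Big\|\lesssim\Theta\log p,\qquad\mathbb E\Big\|\sum_{t,u}\bar H_{tu}\otimes\bar H'_{tu}\Big\|\lesssim\Theta^2\log^2p.$$
Since $Mp^2\le N\le\Theta^2$, the constraints (2.3) yield $\mathbb E\Upsilon^2\lesssim r_S\Theta^2\log^2p$. ∎

**Lemma A.3.** Under Assumption 3, $\mathbb E|\mathcal E|_S\lesssim(N\rho_S\log p)^{1/2}$.

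*Proof.* Zero padding preserves Assumption 3. Note that $r_SM\asymp N/s_S$ and $r_S\asymp m_S$. Case (b) follows from (F2) and Lemma A.2 with $\Xi=0$.

In case (a), rescale so that $\sum\alpha_i\alpha_i^\top\preceq I$. By $L^2$ approximation we may assume the sum is finite. Symmetrisation and Jensen's inequality give
$$\mathbb E|e|_S\le\sqrt{2\pi}\,\mathbb E\Big|\sum_ig_i\eta_i\alpha_i\Big|_S.$$
Given $\eta$, the last sum is Gaussian, with covariance at most $I+\Xi$ for $\Xi=\sum_i(\eta_i^2-1)\alpha_i\alpha_i^\top$. Adding an independent centred Gaussian vector cannot decrease an expected seminorm. So Lemma A.2 applies with this $\Xi$.

Every partial trace of $\alpha_i\alpha_i^\top$ has Frobenius norm at most $\|\alpha_i\|^2$. Also $\|\alpha_i\|\le1$ and $\sum\|\alpha_i\|^2\le N$. By independence,
$$\mathbb E\Lambda^2\le16\kappa\sum_i\|\alpha_i\|^4\le16\kappa N.$$
Average over $\eta$, using $\sqrt N\le M$ when $h=1$. ∎

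### B Proof of Theorem 3.1

Put $\vartheta=|\mathcal E|_S$. Let $\Pi_l$ be the projections defining $\mathcal H(\mathcal Y)$. By Eckart–Young,
$$\|\mathcal H(\mathcal Y)-\mathcal Y\|_F^2\le\sum_l\|(I-\Pi_l)Y_{(l)}\|_F^2\le d\|\mathcal Y-\mathcal L\|_F^2.$$
Hence $\|\mathcal H(\mathcal Y)-\mathcal L\|_F\le2\sqrt d\,\|\mathcal Y-\mathcal L\|_F$ for every $\mathcal Y$.

Consider one iteration. Put $\mathcal V=\mathcal L-\hat{\mathcal L}$ and $v=\|\mathcal V\|_F$, so that $\mathcal Y=\mathcal V+\mathcal E$. The ranks of $\mathcal V$ are at most $r_l$, so a feasible product projection fixes it and $|\mathcal V|_S=v$. Consequently
$$\|\hat Z^{1/2}\mathcal V\|_F\ge(1-\epsilon_0)|\mathcal Y|_S-\vartheta\ge(1-\epsilon_0)v-2\vartheta.$$
Since $0\preceq\hat Z\preceq I$, we have $\|\hat Z\mathcal E\|_F\le\vartheta$ and
$$\|(I-\hat Z)\mathcal V\|_F^2\le v^2-\|\hat Z^{1/2}\mathcal V\|_F^2\le2v(\epsilon_0v+2\vartheta).$$
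The next error is therefore at most
$$2\sqrt d\,\big(\sqrt{2\epsilon_0}\,v+2\sqrt{\vartheta v}+\vartheta\big)\le v/2+18d\vartheta.$$

Coordinate projections are feasible, so $\|\mathcal E\|_F\le\sqrt N\vartheta$. The initial error is thus at most $2\sqrt{dN}\vartheta$, and the final error is at most $38d\vartheta$. Lemma A.3 completes the proof. ∎

### C Proof of Theorem 3.2

Drop the index $l$ and work on the event in Assumption 4. Put
$$\lambda=\rho N/m,\qquad\varepsilon=\|\hat{\mathcal L}-\mathcal L\|_F,\qquad\psi=\varepsilon^2/\lambda+k_0+\nu.$$
We prove that, for any input $\hat{\mathcal L}$,
$$\|\hat P-P\|_F^2+\hat\tau/s+|\hat m-m^0|\lesssim\psi.\tag{C.1}$$
Theorem 3.1 then gives the result.

*Step 1: the loading space.* Write $L=L_{(l)}=RA+\Gamma B$, where $A$ has $k_0$ rows and $BB^\top=F_{(l)}F_{(l)}^\top$. Intersect $\ker A$ with the span of the leading $k-\nu$ right singular vectors of $B$. This gives a space $\mathcal U$ of dimension $k'\ge k-\nu-k_0$, on which $Lu=\Gamma Bu$ and $\|Lu\|\ge\sqrt\lambda\|u\|$.

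Thus $\sigma_j(L)\ge\sqrt\lambda$ for $j\le k'$, and $\sigma_j(L)=0$ for $j>k+k_0$. Mirsky's inequality $\sum_j(\sigma_j(\hat L)-\sigma_j(L))^2\le\varepsilon^2$ gives
$$\operatorname{rank}\hat P\le k+k_0+4\varepsilon^2/\lambda,\qquad\|(I-\hat P)\hat L\|_F^2\le\varepsilon^2+(\nu+2k_0)\lambda/4.$$
It follows that $\|(I-\hat P)L\|_F^2\lesssim\lambda\psi$.

Let $Q\preceq P$ project onto $L\mathcal U$. Then $Q=LV$ for some $V$ with $\|V\|\le\lambda^{-1/2}$, so $\|(I-\hat P)Q\|_F^2\lesssim\psi$. Hence $\operatorname{tr}(\hat PP)\ge k'-C\psi$, and
$$\|\hat P-P\|_F^2=\operatorname{rank}\hat P+k-2\operatorname{tr}(\hat PP)\lesssim\psi.$$

*Step 2: the population graph.* Put $W_{ij}=sP_{ij}^2$. This matrix is block diagonal, with row sums $w_i=sP_{ii}\in[1/\kappa,\kappa]$. By Assumptions 1 and 2, each block has conductance at least $1/(2\kappa^4)$.

On a cluster $C$, the matrix $\bar W_{ij}=W_{ij}/\sqrt{w_iw_j}$ is positive semidefinite by the Schur product theorem. Its diagonal is at most $\kappa/s$. The spectral decomposition and (F4) give, for $i,j\in C$,
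$$(\bar W^{j_*})_{ij}\ge\frac{\sqrt{w_iw_j}}{\sum_{u\in C}w_u}-\Big(1-\frac1{8\kappa^8}\Big)^{j_*-1}\frac\kappa s\ge\frac1{2\kappa^3s}.$$
Since $W\ge\bar W/\kappa$ entrywise, $W^{j_*}$ is at least $2c_*/s$ within clusters. It is zero between clusters.

*Step 3: the estimated graph.* A zeroed row $i$ has $\|\hat P_{i\cdot}\|\ge2\|P_{i\cdot}\|$, and so $\|P_{i\cdot}\|\le\|\hat P_{i\cdot}-P_{i\cdot}\|$. Therefore $\|\tilde P-P\|_F^2\lesssim\psi$.

The entries of $\tilde P$ and $P$ are $O(1/s)$, so $\|\hat W-W\|_F^2\lesssim\psi$. Both matrices are symmetric and nonnegative with row sums at most $4\kappa$, which bounds their spectral norms. Telescoping gives $\|\hat W^{j_*}-W^{j_*}\|_F^2\lesssim\psi$. By Step 2, the graph disagrees with the true partition on $O(s^2\psi)$ pairs. The output partition then does too.

*Step 4: the memberships.* Call $i$ good if its true and estimated clusters satisfy $|C(i)\triangle\hat C(i)|<|C(i)|/2$. All but $O(s\psi)$ units are good. For a good $i$, the intersection is a strict majority of both clusters. These pairs of clusters therefore form a partial matching, and $\hat\tau\lesssim s\psi$.

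Finally, a true cluster not matched to a counted part contains at least $s/(2\kappa)$ misclustered units. So does an unmatched counted part. Hence $|\hat m-m^0|\lesssim\psi$. ∎

### D Proof of Theorem 3.3

Put $\omega=p^{-\epsilon}$. By (2.2) and the definition of $\mathcal M$,
$$\mu\le2\omega/s_S\quad(S\in\mathcal M),\qquad\mu\le2\omega\sqrt{m_S/N}\quad(S\notin\mathcal M).\tag{D.1}$$
For $S=\emptyset$ this uses $\rho^*\le2$.

**Part (i).** Take the $m_l$ unit vertices of a regular simplex centred at the origin of $\mathbb R^{m_l-1}$. Let row $i$ of $V_l$ be the vertex labelled $z_{l,i}$. Then
$$A_l=V_lV_l^\top,\qquad(s_l/2)I\preceq V_l^\top V_l\preceq4s_lI.$$
Hence $\|B_S\|\le4^{|S|}s_S$, and (D.1) gives $\|\Sigma_z-I\|\le2\cdot5^d\omega$.

We may write $\mathcal L=\sqrt\mu\,\mathcal Z\times_1V_1\cdots\times_dV_d$, with $\mathcal Z$ standard Gaussian. This has the form (2.1), with the normalised cluster indicators as the columns of $\Gamma_l$. Assumptions 1–3 follow.

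The matrix $Z_{(l)}$ has $b=T\prod_{l'\ne l}(m_{l'}-1)$ columns. Keep $a=\lfloor m_l(1-1/\log p)\rfloor$ of its rows. Under (3.2), $a\le b(1-1/(2\log p))$ for large $p$. By (F5), with probability tending to one,
$$\sigma_a^2(F_{(l)})=\sigma_a^2(L_{(l)})\ge\mu2^{-d}s_{[d]}\,\sigma_a^2(Z_{(l)})\gtrsim\frac{\mu N}{m_l\log^2p}.$$
This is Assumption 4 with $\nu_l=m_l-a$.

**An overlap bound.** Given $z$, the data are $N(0,I+\Delta)$ with $\Delta=\mu I_T\otimes\sum_{S\notin\mathcal M}B_S$. Let primes refer to an independent copy of $z$, and put $\xi_l=\langle B_l,B'_l\rangle$. Since $\operatorname{tr}B_l=0$,
$$\langle\Delta,\Delta'\rangle=\mu^2N\sum_{S\notin\mathcal M}\prod_{l\in S}\frac{\xi_l}p.$$

First omit the conditioning on cluster sizes. We claim that, for even $q$,
$$\|\xi_l/p\|_{L^q}\le2q^2/m_l.\tag{D.2}$$
Write $\xi_l=\sum_{i\ne j}\gamma_{ij}$ with $\gamma_{ij}=A_l(i,j)A'_l(i,j)$. Then $|\gamma_{ij}|\le1$. Given the two labels of $i$, the variable $\gamma_{ij}$ has mean zero and absolute mean $4/m_l^2$.

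Each term of $\mathbb E\xi_l^q$ defines a loopless multigraph with $q$ edges. The term vanishes if some vertex has degree one. Otherwise there are $v\le q$ vertices, and a spanning forest has at least $v/2$ edges. Bound the other factors by one and integrate out the leaves successively. The term is then at most $(2/m_l)^v$ in absolute value.

There are at most $q^{2q}$ such patterns of index coincidences, each with at most $p^v$ realisations. Thus $\mathbb E\xi_l^q\le q^{2q}(2s_l)^q$, which is (D.2).

The $\xi_l$ are independent. The conditioning event has probability tending to one by Chernoff's bound, so conditioning increases $L^q$ norms by at most a factor of two. From (D.1) and (D.2),
$$\zeta^2:=\|\langle\Delta,\Delta'\rangle\|_{L^{2D}}\lesssim\omega^2D^{2d},\qquad\text{so}\qquad D\zeta\lesssim p^{-\epsilon/(d+2)}\to0.$$
For any function $x(z)$ with values in a Euclidean space, and $0\le j\le D$, Cauchy–Schwarz gives
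$$\|\mathbb E[x\otimes\Delta^{\otimes j}]\|_F^2=\mathbb E[\langle x,x'\rangle\langle\Delta,\Delta'\rangle^j]\le\|\langle x,x'\rangle\|_{L^2}\,\zeta^{2j}.\tag{D.3}$$

**Comparison with white noise.** By Wick's formula, a polynomial $g$ has mean $[\exp(\tfrac12\langle\Sigma,\nabla^2\rangle)g](0)$ under $N(0,\Sigma)$. Taking $\Sigma=I+\Delta$ yields
$$\mathbb E_1[g\mid z]=\sum_{j\ge0}\frac{\langle\Delta^{\otimes j},\mathbb E_0\nabla^{2j}g\rangle}{2^jj!}.\tag{D.4}$$

Let $f$ have degree at most $D$, and put $\|f\|_0^2=\mathbb E_0\|f\|_F^2$. The Hermite expansion gives $\|\nabla^jf\|_0\le D^{j/2}\|f\|_0$. For scalar $f$, Leibniz's rule then gives $\|\mathbb E_0\nabla^{2j}(f^2)\|_F\le(4D)^j\|f\|_0^2$. Apply (D.4) to $f^2$ and use (D.3) with $x=1$:
$$|\mathbb E_1f^2-\mathbb E_0f^2|\le(e^{2D\zeta}-1)\|f\|_0^2=o(\|f\|_0^2).\tag{D.5}$$

**Parts (ii) and (iv).** Centre $x$ and $f$ under $\mathbb E_1$. The term $j=0$ in (D.4) then contributes nothing to $\mathbb E_1[xf]$. Since $\|xx'\|_{L^2}=\mathbb Ex^2$, (D.3) gives
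$$|\mathbb E_1[xf]|\le(e^{D\zeta/2}-1)(\mathbb Ex^2)^{1/2}\|f\|_0.$$
Together with (D.5), this proves (ii). For (iv), make the same calculation with $x=1$ and $f$ centred under $\mathbb E_0$.

**Part (iii).** Put $x=\operatorname{Cov}(\mathcal L,\mathcal X\mid z)=\mu I_T\otimes\bigotimes_lA_l$. Then $\langle x,x'\rangle=\mu^2N\prod_l(1+\xi_l/p)$, whose $L^2$ norm is $O(\mu^2N)$ by (D.2). Gaussian integration by parts, followed by (D.3)–(D.5), gives
$$\mathbb E_1\langle\mathcal L,f\rangle=\mathbb E_1\langle x,\nabla f\rangle\lesssim\mu\sqrt{ND}\,e^{D\zeta/2}\|f\|_0\lesssim\mu\sqrt{ND}\,(\mathbb E_1\|f\|_F^2)^{1/2}.$$
Since $\mathbb E_1\|\mathcal L\|_F^2=\mu N$, completing the square yields
$$\mathbb E_1\|f-\mathcal L\|_F^2\ge\mu N(1-C\mu D).$$
Finally, $\mu D\le2\omega D\to0$. ∎

### E Proof of Proposition 3.4

(i) We have $\|\bigotimes_lA_l\|\le4^ds_{[d]}$. So $I-\mu\bigotimes_lA_l$ is a valid noise covariance, and with it the data are standard Gaussian for every $z$.

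(ii) Minimise $\|\mathcal X-\hat{\mathcal L}\|_F$ over arrays that, at each time, are constant on the blocks of some labelling with $m_l$ labels in mode $l$. The difference $\hat{\mathcal L}-\mathcal L$ lies in one of at most $p^{2dp}$ fixed subspaces, each of dimension at most $2Tm_{[d]}$.

Optimality gives $\|\hat{\mathcal L}-\mathcal L\|_F\le2\max_\Pi\|\Pi e\|$, where $\Pi$ ranges over the projections onto these subspaces. By Gaussian concentration and a union bound,
$$\|\hat{\mathcal L}-\mathcal L\|_F^2=O_p(Tm_{[d]}+p\log p).$$
The verification of Assumption 4 in Section D holds for every $\mu$. Apply (C.1) with $\rho\asymp\mu/\log^2p$.

(iii) Given $z$, the inner product of two distinct slices $i,j$ of mode $l$ has mean $\mu A_l(i,j)N/p$. Since $\|A_{l'}\|_F\le4p/\sqrt{m_{l'}}$, the joint covariance of the two slices has Frobenius norm at most a constant times
$$\sqrt{N/p}+\frac{\mu N}p\Big(T\prod_{l'\ne l}m_{l'}\Big)^{-1/2}.$$
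By the Hanson–Wright inequality and a union bound, all the inner products are within $O(\log p)$ times this quantity of their means, with probability tending to one. That deviation is $o(\mu N/p)$, so thresholding at $\mu N/(2p)$ recovers the clusters. ∎
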